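# The Price of Passive Parts: Tight Round Complexity of Federated Deep X-Risk Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds are needed to find an $\epsilon$-stationary point of a deep X-risk in federated learning. The FeDXL algorithms of Guo et al. (2023) use $O(1/\epsilon^3)$ rounds, assuming that each client's part of the gradient is within $D$ of the full gradient. For empirical risk minimization, $D\le\epsilon/4$ makes communication unnecessary. For X-risks we prove that the optimal number of rounds is then $\Theta(1/\epsilon^{3/2})$, **even if $D=0$**. This cost comes entirely from the **passive parts**, the predictions held by other machines. Once $D$ exceeds a constant multiple of $\epsilon$, the complexity jumps to $\Theta(1/\epsilon^2)$. The lower bounds hold for all randomized algorithms with polynomially many oracle calls and unlimited message size. For a linear outer function they are tight in all Lipschitz and smoothness constants. Up to logarithms, the $1/\epsilon^{3/2}$ bound also holds for scalar predictions and a known convex ranking loss. A matching algorithm uses federated averaging and merging, with extrapolated passive parts.

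## 1 Introduction

We consider deep X-risk optimization (DXO) over $N$ clients in **federated learning (FL)**:

$$
\min_{w\in\mathbb R^d}F(w)=\frac1N\sum_{i=1}^N\mathbb E_{z\in S_1^i}\,f\Big(\frac1N\sum_{j=1}^N\mathbb E_{z'\in S_2^j}\,\ell\big(h(w,z),h(w,z')\big)\Big).\tag{1}
$$

Client $i$ holds the finite sets $S_1^i$ and $S_2^i$, $h(w,z)\in\mathbb R^{d_o}$ is a prediction, and $\ell$ is a pairwise loss. Linear $f$ covers AUC maximization, and nonlinear $f$ covers partial AUC maximization.

Guo et al. (2023) write $\nabla F=\frac1N\sum_i\nabla F_i$, where $\nabla F_i$ collects the terms obtained by differentiating through the predictions of client $i$. Each $\nabla F_i$ has active parts, which are local, and passive parts, which involve predictions of other clients. Their algorithms take the passive parts from the previous round and need $O(1/\epsilon^3)$ rounds. They ask whether this can be lowered, noting that federated empirical risk minimization (ERM) needs only $O(1/\epsilon^2)$.

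Full-batch gradient descent already attains $O(1/\epsilon^2)$ on (1). To see how far one can go, two reasons for communicating must be separated. The first is **heterogeneity**: $\nabla F_i$ may differ from $\nabla F$ by up to $D$. In ERM this is the only reason. If $D\le\epsilon/4$, one client can follow its own gradient until its norm is at most $3\epsilon/4$, and the result is $\epsilon$-stationary.

The second reason is the **latency of the passive parts**. Even when $\nabla F_i\equiv\nabla F$, client $i$ cannot evaluate $\nabla F_i$ at a new model by itself. Lower bounds for ERM say nothing about this cost.

Our contributions are the following.

- We prove that latency alone forces $\Omega(1/\epsilon^{3/2})$ rounds, with two clients and $D=0$. Up to logarithms, the bound persists for scalar predictions, a known convex loss and $D=o(\epsilon)$.
- We prove that heterogeneity forces $\Omega(1/\epsilon^2)$ rounds already at $D=O(\epsilon)$.
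- We match both bounds, for linear and nonlinear $f$. In each round a client uploads at most one model-sized vector and a number of scalars independent of $d$.

## 2 Related Work

**Lower Bounds for ERM.** Carmon et al. (2020) constructed hard chain functions for stationarity. Splitting a chain between two machines is due to Arjevani and Shamir (2015), and hiding random directions from parallel queries goes back to Nemirovski (1994). We use all three ideas. The closest lower bound is that of Patel et al. (2022), whose communication term for zero-respecting algorithms is $\Omega(\min\{D^2,1\}/\epsilon^2)$. It is only a constant when $D=O(\epsilon)$. Our cone function (3) adapts the channel function of Kornowski and Shamir (2022). Long Lipschitz chains also appear in the centralized lower bounds of Kornowski (2026).

**FL for Pairwise Problems.** Vangapally et al. (2026) use delayed passive parts under cyclic participation. Colin et al. (2026) give lower bounds for gossip algorithms with pairwise objectives, based on nonsmooth convex constructions. Gopalan et al. (2025) study the number of bits needed to estimate one pairwise expectation. We know of no earlier round lower bound for (1) with $D=0$.

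**Algorithms that Linearize Predictions.** Linearizing an inner map is the Gauss–Newton idea. Its stationarity bounds are of order $1/\epsilon^2$ (Drusvyatskiy and Paquette, 2019; Marumo et al., 2022; Yudin and Gasnikov, 2026). In FL, Yue et al. (2022) upload Jacobians, and Acharya et al. (2019) use random sketches for linear models. Our algorithm combines these tools. When $D$ is small, it linearizes the predictions entering the loss but keeps the local Jacobians exact.

*Table 1: Rounds to reach $\|\nabla F\|\le\epsilon$, with other constants fixed. Here $M=\max_i|S_1^i|$ and $c_1$ is an absolute constant.*

| | $D\le\epsilon/4$ | $D\ge c_1\epsilon$ |
|---|---|---|
| FeDXL1 (linear $f$) | $O(1/\epsilon^3)$ | $O(1/\epsilon^3)$ |
| FeDXL2 (nonlinear $f$) | $O(\sqrt M/\epsilon^3)$ | $O(\sqrt M/\epsilon^3)$ |
| Gradient descent | $O(1/\epsilon^2)$ | $O(1/\epsilon^2)$ |
| Patel et al. (2022) | trivial | $\Omega(\min\{D^2,1\}/\epsilon^2)$ |
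| **This work** | $\Theta(1/\epsilon^{3/2})$ | $\Theta(1/\epsilon^2)$ |

## 3 Round Complexity of Federated DXO

Let $S^i$ be the disjoint union of $S_1^i$ and $S_2^i$, and let $n=\sum_i|S^i|$. Write $F(w)=\Phi(\mathbf h(w))$, where $\mathbf h(w)$ lists all $n$ predictions. Let $y_z$ be the partial gradient of $\Phi$ in the prediction for $z$, and let $J_z(w)$ be the Jacobian of $h(\cdot,z)$. The decomposition of Guo et al. is

$$
\nabla F(w)=\sum_zJ_z(w)^\top y_z(\mathbf h(w)),\qquad \nabla F_i(w)=N\sum_{z\in S^i}J_z(w)^\top y_z(\mathbf h(w)).\tag{2}
$$

**Assumption 3.1.**

- $\ell$ is $C_\ell$-Lipschitz and $L_\ell$-smooth, and $f$ is $C_f$-Lipschitz and $L_f$-smooth.
- Each $h(\cdot,z)$ is $C_h$-Lipschitz, and $J_z$ is $L_h$-Lipschitz in operator norm.
- $\|\nabla F_i(w)-\nabla F(w)\|\le D$ for all $i$ and $w$.
- $F(0)-\inf F\le\Delta$.

Guo et al. also bound by $\sigma^2$ the mean squared deviation from $\nabla F_i$ of the gradient of a random pair. Our algorithm does not need this condition. We report $\sigma$ for each hard instance.

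**Algorithms.** An $R$-round algorithm has $R+1$ phases separated by $R$ exchanges. In a phase, each client adaptively queries values and derivatives of $\ell$, $f$ and its own functions $h(\cdot,z)$, at arbitrary points. In an exchange, the clients may share everything they have learned. Client 1 finally outputs $\hat w$.

The clients share a random seed and make at most $Q$ queries in total. Other computation is free. A server can be simulated by the clients, so this class contains FeDXL. An algorithm *fails* on an instance if $\|\nabla F(\hat w)\|>\epsilon$ with probability at least $3/4$.

Put $C=C_fC_\ell$ and $L=C_fL_\ell+L_fC_\ell^2$, and define

$$
R_{\rm pas}=\frac{\sqrt{LC_hL_h}\,\Delta}{\epsilon^{3/2}},\qquad R_{\rm het}=\frac{CL_h\Delta}{\epsilon^2}.
$$

### 3.1 Lower bounds for DXO with linear $f$

In this subsection $N=2$ and $f$ is the identity, so $C=C_\ell$ and $L=L_\ell$.

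**Theorem 3.2.** *There are absolute constants $c_0,c_1>0$ such that the following hold under Assumption 3.1, for every $Q$.*

*(a) Suppose $R_{\rm pas}\ge c_1$, $\epsilon\log^3R_{\rm pas}\le c_0C_\ell C_h$ and $\epsilon\le c_0L_\ell C_h^3/L_h$. Every algorithm with $R\le c_0R_{\rm pas}$ fails on some instance with*

$$
D=0,\qquad\sigma\le c_1\epsilon,\qquad d=d_o=O\big(\log R_{\rm pas}\cdot\log(QR_{\rm pas})\big).
$$

*(b) Suppose $R_{\rm het}\ge c_1$ and $\epsilon\log^3R_{\rm het}\le c_0C_\ell C_h$. Every algorithm with $R\le c_0R_{\rm het}$ fails on some instance with $D\le c_1\epsilon$, $\sigma=0$ and $d_o=1$.*

For fixed positive problem constants, the conditions hold for all small $\epsilon$. Part (a) uses vector predictions and hides information in the loss. Neither is needed for the exponent.

**Theorem 3.3.** *Fix $q\ge1$. There is $c_q>0$ such that, for all small $\epsilon$, there is a loss $\ell(a,b)=\phi(b-a)$ with $\phi$ convex and increasing and $C_\ell=L_\ell=2$ for which the following holds. Every algorithm that knows $\ell$, makes $Q\le\epsilon^{-q}$ queries and uses*

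$$
R\le\frac{c_q}{\epsilon^{3/2}\log^4(1/\epsilon)}
$$

*rounds fails on some instance with $d_o=1$, $C_h=L_h=\Delta=1$, $\sigma=O(1)$ and $D=\tilde O(\epsilon^{3/2})$.*

**Novelty of Analysis.** The hard function is a sequence of narrow valleys in hidden directions. At the end of each valley, one client's prediction displays a *key* that points into the next valley, and the two clients own alternate keys. Three features give the theorems.

1. A key only has to start the next descent, so a change of order $\epsilon$ in a prediction suffices. A smooth prediction can make this change over distance $\sqrt\epsilon$. A valley of slope $\epsilon$ therefore uses only $\epsilon^{3/2}$ of the initial gap.
2. The loss reads a key only where the key is locally constant. No gradient flows through the keys, which gives $D=0$.
3. The valleys are arranged in a binary search tree. This lets them share coordinates and keeps the dimension and the Lipschitz overhead polylogarithmic.

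### 3.2 A matching algorithm for linear and nonlinear $f$

A frozen prediction is $\epsilon$-accurate within distance $O(\epsilon)$ of the model at which it was computed. Its linear extrapolation is $\epsilon$-accurate within distance $O(\sqrt\epsilon)$. To extrapolate without sending Jacobians, the clients merge derivatives of their predictions along shared random directions.

> **Algorithm 1: FL for DXO with extrapolated passive parts**
>
> Require $\rho,K,m,S$. Set $\bar w=0$. For at most $S$ stages:
>
> 1. From the shared seed, draw fresh $\Omega_k,\Omega_k'\in\mathbb R^{d\times m}$ for $0\le k<K$, with i.i.d. $\mathcal N(0,1/m)$ entries.
> 2. **Merging.** Share $h(\bar w,z)$, $J_z(\bar w)\Omega_k$ and $J_z(\bar w)\Omega_k'$ for all $z,k$.
> 3. Set $s_0=0$. For $k=0,\dots,K-1$:
>    - Set $\tilde h_z=h(\bar w,z)+(J_z(\bar w)\Omega_k)(\Omega_k^\top s_k)$ for all $z$.
>    - *Option I, on client 1:* $g_k=N\sum_{z\in S^1}J_z(\bar w+s_k)^\top y_z(\tilde{\mathbf h})$.
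>    - *Option II, on every client:* $g_k=\sum_zJ_z(\bar w)^\top y_z(\tilde{\mathbf h})$.
>    - Set $\nu_k=\frac{10}9\|\Omega_k'^\top g_k\|$. If $\nu_k\le5\epsilon/8$, output $\bar w+s_k$ and stop.
>    - Set $s_{k+1}=s_k-(\rho/K)\,g_k/\nu_k$.
> 4. **Model update.** Communicate $\bar w\leftarrow\bar w+s_K$.

In Option II, $s_k$ and $g_k$ are stored through their coefficients in the form $\sum_zJ_z(\bar w)^\top\alpha_z$. Their sketches can then be computed from the merged data. To form the new model or the output, client $i$ uploads $N\sum_{z\in S^i}J_z(\bar w)^\top\alpha_z$, and these vectors are averaged. Either option uses at most two rounds per stage.

**Theorem 3.4.** *Under Assumption 3.1, for any $N$ and $d_o$ and with the parameters of Appendix C, Algorithm 1 returns $\hat w$ with $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $9/10$. It uses*

- *$O(1+R_{\rm pas})$ rounds with Option I, provided $D\le\epsilon/4$;*
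- *$O(1+R_{\rm pas}+R_{\rm het})$ rounds with Option II, for any $D$.*

**Remark.** For linear $f$ and under the conditions of Theorem 3.2, the optimal number of rounds is therefore

$$
\Theta(R_{\rm pas})\ \text{ if }0\le D\le\epsilon/4,\qquad \Theta(R_{\rm pas}+R_{\rm het})\ \text{ if }D\ge c_1\epsilon.
$$

Gradient descent pays $LC_h^2\Delta/\epsilon^2$ for the curvature of the loss. The optimal price is only $R_{\rm pas}$, whatever $D$ is. With the problem constants and $d_o$ fixed, Algorithm 1 makes $\mathrm{poly}(n,1/\epsilon)$ queries and merges $\tilde O(1/\epsilon^3)$ scalars per data point over the whole run.

## 4 Conclusion

Federated DXO has two separate communication costs. Heterogeneity costs $\Theta(1/\epsilon^2)$ rounds, but only when it exceeds the target accuracy. Passive parts cost $\Theta(1/\epsilon^{3/2})$ rounds even without heterogeneity. These are the limits to which the round complexity of FeDXL can be improved.

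## 5 Limitations

The window $\epsilon/4<D<c_1\epsilon$ remains open, and we do not show that the dependence on $L_f$ is optimal. The hard losses depend on $\epsilon$, so a fixed loss such as the sigmoid may allow fewer rounds. The condition $D=0$ does not mean that the clients hold identical data, and stronger similarity assumptions can remove the lower bound. Finally, Algorithm 1 uses full local batches and is designed to save rounds rather than computation.

## Appendix A: The Hard Function

In this appendix, $O(\cdot)$ hides only absolute constants.

### A.1 Notations and construction

Fix integers $H\ge2$ and $p\ge1$, and a scale $r\ge3$. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**The tree.** Take a complete binary tree with $T=2^H-1$ internal nodes. Number these nodes $1,\dots,T$ in in-order, and number the leaves $0,\dots,T$ from left to right. The path to leaf $t$ then turns right at node $t$ if $t\ge1$, and left at node $t+1$ if $t<T$.

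Node $v$ has height $j(v)\in\{1,\dots,H\}$, left child $v^-$ and right child $v^+$. Client 1 *owns* the even leaves, and client 2 owns the odd leaves.

**Cones.** The variable is $x=(x_1,\dots,x_H)\in(\mathbb R^p)^H$, with one block per height. Node $v$ carries a unit vector $u_v\in\{\pm p^{-1/2}\}^p$. Writing $j=j(v)$, define

$$
\xi_v(x)=\langle u_v,x_j\rangle-\tfrac12\|x_j\|.\tag{3}
$$

This function is concave and $\frac32$-Lipschitz. Where $\xi_v>0$ we have $\|x_j\|\ge2\xi_v$, so

$$
\|\nabla\xi_v\|\ge\tfrac12,\qquad\|\nabla^2\xi_v\|\le1/(4\xi_v).\tag{4}
$$

**Gates.** Let $r_j=2^jr/j^2$, and note that $r_j>2$. Define

$$
\lambda_v^-=1-\chi(\xi_v/r_j-1),\qquad\theta_v=\chi(\xi_v/r_j-2),\qquad\lambda_v^+=\chi(\xi_v/r_j-3),
$$

$$
\varphi_j(s)=\int_{-\infty}^s\big(\chi(t-1)-\chi(t-4r_j)\big)\,dt.
$$

Then $0\le\varphi_j\le4r_j$ and $\varphi_j'\ge0$. Also $\varphi_j=0$ on $(-\infty,1]$ and $\varphi_j'=1$ on $[2,4r_j]$.

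**Recursions.** Let $B_0=0$ and $B_j=2B_{j-1}+4r_j$. At each internal node, and for $i=1,2$, set

$$
\begin{aligned}
U_v&=\varphi_j(\xi_v)+(1-\theta_v)U_{v^-}+\theta_v(U_{v^+}+B_{j-1})&&\in\mathbb R,\\
\kappa_v^i&=(1-\theta_v)\kappa_{v^-}^i+\theta_v\kappa_{v^+}^i&&\in\mathbb R^p,\\
\Lambda_v&=\lambda_v^-\Lambda_{v^-}+\lambda_v^+\Lambda_{v^+}&&\in\mathbb R^H.
\end{aligned}
$$

The values at a leaf $t<T$ are as follows:

- $U$ is $0$;
- $\kappa^i$ is $16u_{t+1}$ if client $i$ owns $t$, and $0$ otherwise;
- $\Lambda$ is the standard basis vector with index $j(t+1)$.

All values at leaf $T$ are zero. We write $U,\kappa^i,\Lambda$ for the functions at the root, and square brackets for coordinates. Thus $U$ rewards progress, $\kappa^i$ is the key of client $i$, and $\Lambda$ selects the block on which the key acts.

**The objective.** Let $\psi$ be the Huber function, with $\psi(t)=t^2/2$ for $|t|\le16$ and $\psi(t)=16|t|-128$ otherwise. We use one of two functions on $\mathbb R^p$:

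- *radial:* $\Psi(y)=\psi(\|y\|)$, with $\Gamma=16$;
- *separable:* $\Psi(y)=\sum_k\psi(y[k])$, with $\Gamma=16\sqrt p$.

Both are nonnegative, convex, $1$-smooth and $\Gamma$-Lipschitz, and both equal $\|y\|^2/2$ for $\|y\|\le16$. Let $\tau(b)=(1-\chi(\|b\|-17))\,b$, which equals $b$ for $\|b\|\le17$. Define

$$
\mathcal L(x,b)=\sum_{j=1}^H\Psi\big(x_j-\Lambda(x)[j]\,\tau(b)\big)-6\Gamma U(x),
$$

$$
G_i(x)=\mathcal L(x,\kappa^i(x)),\qquad G=\tfrac12(G_1+G_2).
$$

### A.2 Analysis of regularity

**Lemma A.1.** *There is an absolute constant $A\ge1$ such that:*

1. *$0\le U\le7\cdot2^Hr$, and $U$ is $AH^3$-Lipschitz and $A$-smooth.*
2. *$\|\kappa^i\|\le16$ and $\|\Lambda\|_1\le1$. In these norms, their first and second derivatives along unit directions are at most $A/r$ and $A/r^2$, respectively.*
3. *$\nabla\kappa^i(x)^\top\nabla_b\mathcal L(x,\kappa^i(x))=0$. Hence $\nabla G_i(x)=\nabla_x\mathcal L(x,\kappa^i(x))$.*
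4. *For the radial $\Psi$, $\mathcal L$ is $AH^3$-Lipschitz and $A$-smooth, and $\|\nabla G_1-\nabla G_2\|\le32A$.*
5. *$G(0)-\inf G\le43\,\Gamma\,2^Hr$.*

*Proof.* A gate of height $j$ is locally constant where $\xi_v<r_j$. By (4), its first and second derivatives are $O(1/r_j)$ and $O(1/r_j^2)$. Likewise, the first two derivatives of $\varphi_j(\xi_v)$ are $O(1)$. All these functions are $C^\infty$.

(1) Induction gives $0\le U_v\le B_j$, where $B_j=4r2^j\sum_{l\le j}l^{-2}\le7\cdot2^jr$. Therefore

$$
W_v:=U_{v^+}+B_{j-1}-U_{v^-}\in[0,\,7j^2r_j].\tag{5}
$$

For a unit vector $e=(e_1,\dots,e_H)$,

$$
\partial_eU_v=(1-\theta_v)\partial_eU_{v^-}+\theta_v\partial_eU_{v^+}+\partial_e\varphi_j(\xi_v)+W_v\partial_e\theta_v.
$$

The last two terms are $O(j^2)$, so $|\partial_eU_v|=O(j^3)$ by induction. Next, $\partial_e^2U_v$ is the same convex combination of $\partial_e^2U_{v^\pm}$, plus

$$
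\partial_e^2\varphi_j(\xi_v)+2\,\partial_e\theta_v\,\partial_eW_v+W_v\partial_e^2\theta_v=O(\|e_j\|^2)+O(j^3/r_j).
$$

Since $\sum_j\|e_j\|^2=1$ and $\sum_jj^3/r_j=O(1/r)$, we get $|\partial_e^2U|=O(1)$.

(2) In both recursions the two weights are nonnegative with sum at most $1$. This bounds the values. Let $a_j$ and $b_j$ be the suprema of the first and second derivatives at height $j$. Then $a_0=b_0=0$ and

$$
a_j\le a_{j-1}+O(1/r_j),\qquad b_j\le b_{j-1}+O(a_{j-1}/r_j+1/r_j^2).
$$

The claim follows from $\sum_j1/r_j\le6/r$.

(3) If $\Lambda(x)=0$, then $\nabla_b\mathcal L(x,\cdot)=0$. Otherwise some root-to-leaf path has $\lambda_v^->0$ at every left turn and $\lambda_v^+>0$ at every right turn. So $\xi_v<2r_j$ at its left turns and $\xi_v>3r_j$ at its right turns. Near $x$, the gates $\theta_v$ on this path are then identically $0$ and $1$, respectively. Thus $\kappa^i$ is constant near $x$.

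(4) The map $\tau$ and its first two derivatives are $O(1)$. By (2), the map $(x,b)\mapsto(x_j-\Lambda(x)[j]\tau(b))_j$ is $O(1)$-Lipschitz, and the norms of the second derivatives of its blocks sum to $O(1)$. Since $\Psi$ is $16$-Lipschitz and $1$-smooth, the chain rule and (1) give the bounds on $\mathcal L$. The last claim follows from (3) and $\|\kappa^1-\kappa^2\|\le32$.

(5) We have $G(0)=\frac12\Psi(16u_1)=64$ and $G\ge-42\,\Gamma\,2^Hr$. ∎

### A.3 Analysis of the gradient

**Lemma A.2.** *If $r\ge16A$ and $\xi_T(x)\le0$, then $\|\nabla G(x)\|>1$.*

*Proof.* Walk down from the root. At node $v$, go left if $\xi_v(x)<2$, go right if $\xi_v(x)>4r_{j(v)}$, and stop otherwise. At every node that is passed, all three gates are constant near $x$ and put full weight on the chosen child.

*Case 1: the walk stops at a node $v$ of height $j$.* Near $x$, the difference $U-U_v$ depends only on higher blocks. The functions $U_{v^\pm}$ depend only on lower blocks. Hence

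$$
\nabla_{x_j}U=\big(1+W_v\,\chi'(\xi_v/r_j-2)/r_j\big)\nabla_{x_j}\xi_v.
$$

By (4) and (5), this has norm at least $1/2$. By Lemma A.1(2) and (3), the terms involving $\Psi$ contribute at most $\Gamma+16\Gamma A/r\le2\Gamma$ to $\|\nabla_{x_j}G\|$. Thus $\|\nabla G(x)\|\ge3\Gamma-2\Gamma>1$.

*Case 2: the walk reaches a leaf $t$.* It cannot turn right at node $T$, so $t<T$. It turned left at $v=t+1$, so $\xi_v(x)<2$. Put $j=j(v)$ and $y=x_j$. Near $x$, as a function of this block and up to a constant, $G$ equals

$$
V(y)-6\Gamma\varphi_j(\xi_v(y)),\qquad\text{where }V(y)=\tfrac12\big(\Psi(y-16u_v)+\Psi(y)\big).
$$

Let $y^*=8u_v$. Since $\xi_v(y^*)=4$, we have $\|y-y^*\|>4/3$. Let $e$ be the unit vector along $y-y^*$.

The function $V$ is convex, and it equals $\frac12\|\cdot-y^*\|^2+32$ within distance $8$ of $y^*$. Therefore $\partial_eV(y)\ge4/3$. If $\varphi_j'(\xi_v(y))\ne0$, concavity and $\xi_v(y)<\xi_v(y^*)$ give $\partial_e\xi_v(y)<0$. So the second term has a nonnegative derivative along $e$, and $\|\nabla G(x)\|\ge4/3$. ∎

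### A.4 Analysis of the progress per round

**Lemma A.3.** *Let $r\ge16A$ and $p=\lceil8\log(4(Q+1)T)\rceil$. Suppose that a query of client $i$ at $x$ returns the values and all derivatives of $U$, $\Lambda$ and $\kappa^i$ at $x$. For every algorithm with $R\le T-2$, there are $u_1,\dots,u_T$ for which the output satisfies $\|\nabla G(\hat x)\|>1$ with probability at least $3/4$.*

*Proof.* Draw the $u_v$ independently and uniformly. For a phase $k\in\{1,\dots,R+1\}$, let $t(k,i)$ be the one of the leaves $k-1,k$ that client $i$ does *not* own.

Define an ideal run in which the queries of client $i$ in phase $k$ are answered after replacing $\xi_v$ by $0$ for all $v>t:=t(k,i)$. The modified $U$ and $\Lambda$ depend only on $u_1,\dots,u_t$. The same holds for the modified $\kappa^i$:

- a leaf $t'>t$ has weight zero, because its path turns right at node $t'$;
- leaf $t$ has value zero, because client $i$ does not own it;
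- a leaf $t'<t$ involves only $u_{t'+1}$.

All answers in earlier phases depend only on the seed and $u_1,\dots,u_{k-1}$, and $k-1\le t$. So in the ideal run, every query $x$ of client $i$ in phase $k$ is independent of each $u_v$ with $v>t(k,i)$. The same is true of the output. Hoeffding's inequality gives $\Pr[\xi_v(x)>0]\le e^{-p/8}$ for each such pair $(x,v)$.

With probability at least $1-(Q+1)Te^{-p/8}\ge3/4$, none of these events occurs. The gates and $\varphi_j(\xi_v)$ are constant on $\{\xi_v<1\}$, so the true and modified functions then agree near every query. By induction over the queries, the true run equals the ideal run. As $t(R+1,1)\le T-1$, its output has $\xi_T(\hat x)\le0$.

Lemma A.2 now applies, and averaging over the vectors $u_v$ yields a fixed choice. ∎

## Appendix B: Analysis of the Lower Bounds

In each instance below, every query of client $i$ can be answered from one query of the kind allowed in Lemma A.3. Also $\|\nabla F(w)\|=\epsilon\|\nabla G(x)\|$, where $x$ is a fixed multiple of $w$. With $p$ as in that lemma and $d=Hp$, every algorithm with $R\le2^H-3$ therefore fails. It remains to check the constants.

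### B.1 Proof of Theorem 3.2(a)

Use the radial $\Psi$, and set

$$
\eta=\frac{A\epsilon}{L_\ell C_h^2},\qquad r=\sqrt{\frac{L_\ell C_h^3}{L_h\epsilon}},\qquad x=w/\eta.
$$

Let $H$ be the largest integer with $2^H\le R_{\rm pas}/(688A)$. For small $c_0$ and large $c_1$, we have $r\ge16A$ and $2^H-3\ge c_0R_{\rm pas}$.

Client $i$ holds $S_1^i=\{z_i\}$ and $S_2^i=\{z_i'\}$. With $d_o=d$, and with $b_1$ denoting the first block of $b$, define

$$
h(w,z_i)=C_hw,\qquad h(w,z_i')=C_h\eta\,(\kappa^i(x),0,\dots,0),\qquad\ell(a,b)=\epsilon\eta\,\mathcal L\Big(\frac a{C_h\eta},\frac{b_1}{C_h\eta}\Big).
$$

Then $F(w)=\epsilon\eta\,G(x)$. Lemma A.1 gives the following bounds.

- The loss has smoothness at most $A\epsilon/(C_h^2\eta)=L_\ell$. Its Lipschitz constant is at most $AH^3\epsilon/C_h$, which is at most $C_\ell$ for small $c_0$.
- The map $h(\cdot,z_i')$ has Lipschitz constant at most $C_hA/r\le C_h$ and smoothness at most $C_hA/(\eta r^2)=L_h$.
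- The initial gap is at most $688\cdot2^Hr\eta\epsilon=688A\,2^H\Delta/R_{\rm pas}\le\Delta$.

In (2), the point $z_i$ contributes $\frac\epsilon2\sum_{l=1}^2\nabla_x\mathcal L(x,\kappa^l(x))$ to $\nabla F_i$, which does not depend on $i$. The point $z_i'$ contributes $\epsilon\,\nabla\kappa^i(x)^\top\nabla_b\mathcal L(x,\kappa^i(x))=0$. Hence $D=0$.

Finally, the gradient of the pair $(z_i,z_l')$ is $\epsilon\nabla G_l(x)$. By Lemma A.1(4), $\sigma\le16A\epsilon$. ∎

### B.2 Proof of Theorem 3.2(b)

Use the radial $\Psi$, with $r=16A$, $\eta=2A\epsilon/(C_\ell L_h)$ and $x=w/\eta$. With the same data sets, let

$$
h(w,z_i)=\epsilon\eta\,G_i(x)/C_\ell,\qquad h(w,z_i')=0,\qquad\ell(a,b)=C_\ell a.
$$

By Lemma A.1(2)–(4), $G_i$ is $AH^3$-Lipschitz and $2A$-smooth. So $h$ is $L_h$-smooth. We have $F=\epsilon\eta G$ and $\nabla F_i=\epsilon\nabla G_i$, which give $\sigma=0$ and $D\le16A\epsilon$.

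The initial gap is at most $688\cdot2^Hr\eta\epsilon$. Take the largest $H$ for which this is at most $\Delta$. Then $2^H=\Theta(R_{\rm het})$, and the Lipschitz constant of $h$ is at most $AH^3\epsilon/C_\ell\le C_h$ for small $c_0$. ∎

### B.3 Proof of Theorem 3.3

Use the separable $\Psi$ and take $Q=\lfloor\epsilon^{-q}\rfloor$. We will choose $2^H\le\epsilon^{-2}$, so that $p=O_q(\log\frac1\epsilon)$ and $d=O_q(\log^2\frac1\epsilon)$. We will also choose $\eta=\tilde O(\epsilon)$, and we set $r=\eta^{-1/2}$. For small $\epsilon$, we then have $\eta\le1/64$, $\eta H^3\le1$ and $r\ge16A$.

Let $\zeta^i(x)=(\Lambda(x)[j]\,\kappa^i(x))_{j\le H}\in\mathbb R^d$. It has norm at most $16$, and its first two derivatives are $O(1/r)$ and $O(1/r^2)$. In this notation,

$$
G_i(x)=\sum_{k=1}^d\psi\big(x[k]-\zeta^i(x)[k]\big)-6\Gamma U(x).
$$

**The instance.** Let $\psi_\eta(t)=\eta^2\psi(t/\eta)$ and $\phi(t)=t+\psi_\eta(t)$. Then $\phi$ is convex and $1$-smooth with $\phi'\in[\frac34,\frac54]$, and it does not depend on the vectors $u_v$.

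Fix a smooth odd function $\operatorname{sat}:\mathbb R\to[-1,1]$ that is the identity on $[-\frac12,\frac12]$, with $0\le\operatorname{sat}'\le1$ and bounded second derivative. We first work in the variable $\omega=\eta x$. Client $i$ has $d$ points in $S_1^i$, with predictions $a_k$, and $d+1$ points in $S_2^i$, with predictions $b_l^i$. For $1\le k,l\le d$, set

$$
a_k=3k+\operatorname{sat}(\omega[k]),\qquad b_l^i=3l+\eta\,\zeta^i(x)[l].
$$

The remaining prediction $b_0^i$ is defined below and is always at least $3d+2$.

**The objective.** For $l\ne k$, including $l=0$, the difference $b_l^i-a_k$ has a fixed sign and magnitude at least $1$. The loss is affine on these pairs. For $l=k$, since $|\eta\zeta^i[k]|\le16\eta\le\frac14$,

$$
\psi_\eta(b_k^i-a_k)=\eta^2\psi\big(x[k]-\zeta^i[k]\big)-16\eta\,\big|\omega[k]-\operatorname{sat}(\omega[k])\big|.
$$

Indeed, this is immediate when $|\omega[k]|\le\frac12$. Otherwise $\omega[k]-\eta\zeta^i[k]$ and $\operatorname{sat}(\omega[k])-\eta\zeta^i[k]$ lie on the same linear piece of $\psi_\eta$. Summing over pairs gives

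$$
\sum_{k=1}^d\sum_{l=0}^d\ell(a_k,b_l^i)=\eta^2\sum_{k=1}^d\psi\big(x[k]-\zeta^i[k]\big)+\sum_{l=0}^d\mu_lb_l^i+Z(\omega).
$$

Here $\mu_0=(1+16\eta)d$, $|\mu_l|\le2d$, and

$$
Z(\omega)=\text{const}-\sum_k\mu_k'\operatorname{sat}(\omega[k])-16\eta\sum_k\big|\omega[k]-\operatorname{sat}(\omega[k])\big|,\qquad|\mu_k'|\le2(d+1).
$$

The coefficients do not depend on $i$ or on the $u_v$. The function $Z$ is smooth and bounded above. Define

$$
b_0^i=c_*-\frac1{\mu_0}\Big(6\Gamma\eta^2U(x)+\sum_{l=1}^d\mu_lb_l^i+Z(\omega)\Big).
$$

The bracket is bounded above uniformly in $\omega$, $i$ and the $u_v$. So a large constant $c_*$ ensures $b_0^i\ge3d+2$. With this choice,

$$
F=\frac{\eta^2}{d(d+1)}\,G(x)+\text{const}.
$$

**The constants.** As functions of $\omega$, each $a_k$ has first and second derivatives $O(1)$. The vector $(b_l^i)_{l\ge1}$ has first derivative $O(1/r)$ and second derivative $O(1/(\eta r^2))=O(1)$. In $b_0^i$, the term with $U$ has first two derivatives $O(1)$, and the other two terms have first two derivatives $O(\sqrt d)$.

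Hence, for an absolute constant $A'$, the substitution $\omega=w/(A'\sqrt d)$ makes every prediction $1$-Lipschitz and $1$-smooth in $w$. In particular $\sigma=O(1)$. Choose

$$
\eta=A'\sqrt d\,d(d+1)\,\epsilon,
$$

so that $\nabla F(w)=\epsilon\nabla G(x)$. By Lemma A.1(5), the initial gap is

$$
O\big(\sqrt p\,2^H\eta^{3/2}/d^2\big)=O\big(\sqrt p\,d^{7/4}\,2^H\epsilon^{3/2}\big)=O_q\big(2^H\epsilon^{3/2}\log^4\tfrac1\epsilon\big).
$$

This is at most $1$ for some $H$ with $2^H=\Theta_q(\epsilon^{-3/2}/\log^4\frac1\epsilon)$.

**Heterogeneity.** The sets $S_1^1$ and $S_1^2$ have identical predictions, so they contribute equally to $\nabla F_1$ and $\nabla F_2$. The set $S_2^i$ contributes

$$
\frac1{d(d+1)}\Big(\nabla_w\sum_{l=0}^d\mu_lb_l^i+\sum_{k=1}^d\psi_\eta'(b_k^i-a_k)\nabla_wb_k^i\Big).
$$

The first term does not depend on $i$, by the definition of $b_0^i$. Since $|\psi_\eta'|\le16\eta$, the second contributes norm $O(\sqrt d\,\epsilon/r)$. Therefore $D=O(\sqrt{d\eta}\,\epsilon)=\tilde O(\epsilon^{3/2})$. ∎

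## Appendix C: Analysis of Algorithm 1

*Proof of Theorem 3.4.*

**Stability of the gradient.** For $z\in S_c^i$ with $c\in\{1,2\}$, let $\pi_z=1/(N|S_c^i|)$. Then $\sum_z\pi_z=N\sum_{z\in S^1}\pi_z=2$. Each $y_z/\pi_z$ is an average of products of $f'$ with a partial gradient of $\ell$. Hence

$$
\|y_z\|\le\pi_zC,\qquad\|y_z(\mathbf a)-y_z(\mathbf a')\|\le\sqrt2\,\pi_zL\max_{z'}\|a_{z'}-a'_{z'}\|.\tag{6}
$$

By (2), $F$ is $L_F$-smooth with $L_F=2CL_h+3LC_h^2$.

**Parameters.** Let $\rho_1=\sqrt{\epsilon/(24LC_hL_h)}$. Take $\rho=\rho_1$ in Option I and $\rho=\min\{\rho_1,\epsilon/(8CL_h)\}$ in Option II. Set

$$
K=\Big\lceil\frac{10L_F\rho}\epsilon\Big\rceil,\qquad S=\Big\lfloor\frac{20\Delta}{\epsilon\rho}\Big\rfloor+1,\qquad\delta=\min\Big\{\frac1{10},\frac\epsilon{48\sqrt{d_o}\,LC_h^2\rho}\Big\},
$$

and $m=\lceil8\delta^{-2}\log(40(nd_o+1)KS)\rceil$.

**Accuracy of the sketches.** The standard bound $\Pr[|\chi_m^2/m-1|>\delta]\le2e^{-m\delta^2/8}$ and polarization give, for fixed vectors $a$ and $s$,

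$$
\Pr\big[\,|\langle\Omega^\top a,\Omega^\top s\rangle-\langle a,s\rangle|>\delta\|a\|\|s\|\,\big]\le4e^{-m\delta^2/8}.
$$

The matrix $\Omega_k$ is independent of $(\bar w,s_k)$, and $\Omega_k'$ is independent of $g_k$. At every step, apply the bound to each row of each $J_z(\bar w)$ paired with $s_k$, and to $g_k$ paired with itself. With probability at least $9/10$, all these estimates are accurate. We work on this event.

Then $\|g_k\|\le\nu_k\le\frac54\|g_k\|$. So every step has length between $\frac45\rho/K$ and $\rho/K$, and $\|s_k\|\le\rho$.

**Error of the gradient estimator.** At $w=\bar w+s_k$,

$$
\|\tilde h_z-h(w,z)\|\le\tfrac12L_h\rho^2+\sqrt{d_o}\,\delta C_h\rho\le\frac\epsilon{24LC_h}.
$$

By (6), replacing $\tilde{\mathbf h}$ with $\mathbf h(w)$ changes $g_k$ by at most $\epsilon/8$. In Option I the result is $\nabla F_1(w)$, which is within $D\le\epsilon/4$ of $\nabla F(w)$. In Option II the result is within $2CL_h\rho\le\epsilon/4$ of $\nabla F(w)$. In both cases,

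$$
\|g_k-\nabla F(w)\|\le3\epsilon/8.
$$

**Descent.** If the algorithm stops, then $\|\nabla F(w)\|\le5\epsilon/8+3\epsilon/8=\epsilon$. Otherwise $\|g_k\|>\epsilon/2$, so $\langle\nabla F(w),g_k/\|g_k\|\rangle>\epsilon/8$. The step then decreases $F$ by at least

$$
\frac{4\rho}{5K}\cdot\frac\epsilon8-\frac{L_F\rho^2}{2K^2}\ge\frac{\epsilon\rho}{20K}.
$$

A completed stage decreases $F$ by at least $\epsilon\rho/20$, so the algorithm stops before completing $S$ stages. It uses at most $2S\le2+40\Delta/(\epsilon\rho)$ rounds, which gives both bounds.

With the problem constants and $d_o$ fixed, the number of merged scalars per data point is $O(SKm)$. This is $\tilde O(1/\epsilon^3)$ in Option I and $\tilde O(1/\epsilon^2)$ in Option II. ∎
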